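# Network Revenue Management with Limited Switches and Limited Adaptivity: Guarantees Independent of the Number of Resources

Claude

*Autonomous unpublished manuscript*

Retailers and airlines manage thousands of resources, many of them thinly stocked, and often revise prices only a few times per season. The existing theory of limited switches needs large inventories and a switching budget that grows linearly with the number of resources.

We show that a fixed budget is nearly optimal on networks of every size. When demand is known, any dynamic policy, including the optimal one, can be converted into a policy with $s$ switches and $M$ batches of feedback that keeps a $1-O(1/M+1/\sqrt s)$ fraction of its revenue. The constant depends only on local features of the network. It does not grow with the number of resources, products or price vectors, and inventories may be as small as one unit. Both terms are optimal. When demand is unknown and unmet demand is observed and lost, any sales-based learning policy can be converted at a cost of an $O(1/s)$ fraction of the optimal revenue, for price menus of bounded size. This rate is also optimal.

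These results determine the exchange rate between switching and adaptivity. In the worst case, $M$ batches are worth $\Theta(M^2)$ switches.

## 1. Introduction

A firm sells products that draw on $m$ resources with fixed initial inventories. It controls demand through prices over a finite season. The optimal policy may change prices after every sale anywhere in the network. This takes two abilities that many firms lack: switching prices freely, and reacting to sales immediately.

Simchi-Levi, Xu and Zhao (2019), henceforth SXZ, studied a hard budget of $s$ switches. They fix the network and let the horizon and inventories grow. With known demand, sublinear loss is possible exactly when the budget suffices to run a sparsest optimal solution of the deterministic linear program (DLP). This can take $m$ switches. With unknown demand and $K$ price vectors, their regret exponent is governed by $\lfloor (s-m-1)/(K-1)\rfloor$. Their introduction also announces an equivalence between limited switches and limited adaptivity, without a formal statement.

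This leaves open the case that a large firm actually faces, where $s$ is far smaller than $m$. How much revenue is lost then? Must the budget for 99% of the optimal revenue grow with the network? How often must the firm look at its sales?

The main obstacle is that large networks need not have large inventories. With a few units per resource, the DLP can overstate the optimal revenue by a constant factor, and every nonadaptive policy can lose a constant fraction. We must therefore compete with the dynamic program itself. Its decisions can depend on the whole inventory vector, and arbitrarily many sales may occur between two of our price changes.

### 1.1. Models Considered

We use the continuous-time model of Gallego and van Ryzin (1997), with time-homogeneous demand and unit consumption of resources.

1. **Known demand** (Section 2). Demand may depend on the price vector in any way. Customers who face a stock-out may leave or substitute.
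2. **Unknown demand** (Section 3). The demand rates must be learned. Unmet demand is observed and lost.

SXZ work in discrete time and end the season at the first stock-out. Here the remaining products stay on sale, and the firm may close products as part of a switch. Remark 1 shows that without these conventions no guarantee can be independent of $m$.

**1.1.1. Regime.** We take no limit in our upper bounds. They depend on three local quantities: the largest number $L$ of resources in a product, the largest ratio $\rho$ of peak demand to inventory on a resource, and the largest ratio $H$ between prices on a common resource. They enter through
$$\kappa=L\rho\min\{H,B_{\max}\},$$
where $B_{\max}$ is the largest initial inventory. Networks with a given $\kappa$ can be arbitrarily large and connected.

**1.1.2. Optimality notion.** We measure loss as a fraction of the expected revenue of the optimal policy that knows the demand, monitors sales continuously and switches freely.

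### 1.2. Main Results

Suppose first that demand is known, and that the firm has $s$ switches and $M$ batches of feedback. For each fixed $\kappa\ge2$, the worst-case relative loss over all networks is
$$\Theta\left(\frac1M+\frac1{\sqrt s}\right).$$
Under continuous monitoring it is $\Theta(\min\{1,\sqrt{\kappa/s}\})$, with absolute constants. Even when $H$ and $B_{\max}$ are unbounded, $O(L\rho/\eta^3)$ switches and $O(L\rho/\eta^2)$ batches suffice for a loss of $\eta$. All switching times can be announced in advance.

When demand is unknown, suppose that each category of products has $d$ candidate price vectors. Restricting a learner to $s$ switches then adds at most a $7d^2\kappa/s$ fraction of the optimal revenue to its regret, for all demand rates simultaneously. The order $1/s$ cannot be improved.

Both upper bounds come from one idea. The firm simulates the unrestricted policy and copies its prices with a delay. Real sales are stored in one queue per product and are later fed to the simulation as its demand. The simulation therefore has exactly the right law. The real system runs ahead of it only by the contents of the queues, and on each resource these are small relative to the inventory.

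### 1.3. Other Related Literature

Bitran and Mondschein (1997) compare periodic and continuous repricing of a single product numerically. Netessine (2006) studies few price changes under deterministic demand. Perez-Salazar et al. (2022) bound the value of a few thresholds for a single unit.

For networks, policies with few price changes or few re-solves are analyzed by Jasin and Kumar (2012), Jasin (2014), Chen et al. (2016), Bumpensanti and Wang (2020) and Li et al. (2024). Li et al. (2026) obtain constant regret against the optimal policy under logit choice, updating the offer in every period. These results concern a fixed network with growing inventories, and their constants depend on the network.

Guarantees that hold for all inventories, such as those of Ma et al. (2020) and Ma et al. (2021), are constant factors. They do not approach one when inventories stay small. Dean et al. (2005, 2008) compare fully adaptive and nonadaptive policies for stochastic packing. For learning, the closest results are those of SXZ, Simchi-Levi and Xu (2023) and Perchet et al. (2016). We know of no earlier guarantee that tends to one as the switching budget grows, uniformly over network sizes and inventories.

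Several of our tools are borrowed.

- Feeding queued observations to a simulated algorithm is due to Joulani et al. (2013); see also Mandel et al. (2015). They keep one queue per action and have no inventories. In Section 2, a random time change lets us keep one queue per product, which removes the dependence on $K$.
- Sampling offers is Maurey's method; see Barman (2015). When inventories are large, applying it to the DLP solution already gives a $1/\sqrt s$ rate.
- Closing products to offset substitution is related to the sub-assortment sampling of Feng et al. (2022).
- We also use the martingale bound of Kingman (1964) and a largest-deficit rule of the kind studied by Tijdeman (1980).

### 1.4. Mathematical Notations

We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. A sum over $j\ni i$ runs over the products $j$ that use resource $i$. We write $\mathrm{Bin}(N,p)$ for a binomial random variable.

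## 2. Known Demand Distributions

### 2.1. Definition of Problems

The season is $[0,T]$. Resource $i\in[m]$ has integer inventory $B_i\ge1$. Product $j\in[n]$ uses one unit of each resource in a set $A_j$, where $1\le |A_j|\le L$. It is *in stock* if all these resources have a unit left. There are $K$ price vectors, and $p_{jk}>0$ is the price of product $j$ under vector $k$.

An *offer* $o=(k,S)$ consists of a price vector and a set $S$ of open products. We write $p_j(o)=p_{jk}$. The offer has demand rates $\lambda_j(o)\ge0$, which vanish for $j\notin S$. If $(k,S)$ is posted and $U$ is the set of products in stock, product $j$ sells with intensity $\lambda_j(k,S\cap U)$. We assume one of the following.

- **Lost sales.** $\lambda_j(k,S)=q_{jk}\mathbf 1\{j\in S\}$, with arbitrary rates $q_{jk}$ and arbitrary prices.
- **Substitution.** $\lambda_j(k,S')\ge\lambda_j(k,S)$ whenever $j\in S'\subseteq S$, and $p_{jk}$ does not depend on $k$.

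In the second case, an item sold at several prices is represented by several products. This case covers every random utility choice model.

Let $\nu_j=\max_o\lambda_j(o)$, and ignore products with $\nu_j=0$. Define
$$\rho=\max\Big\{1,\ \max_i \frac{T\sum_{j\ni i}\nu_j}{B_i}\Big\}.$$
Let $H$ be the largest ratio between two prices at which sales using a common resource can occur. Set $\kappa=L\rho\min\{H,B_{\max}\}$.

A policy chooses the offer at time $t$ as a measurable function of $t$, an independent random seed and the sales before $t$. A *switch* is a change of the posted offer. A stock-out is not a switch. A policy has *$M$ batches* if it divides the season into at most $M$ intervals as follows. At the start of each interval it sees the sales log so far, and commits to the length of the interval and to all offers in it.

Let $\Pi[s,M]$ be the policies with at most $s$ switches and $M$ batches, where $s,M\ge1$. The value $\infty$ removes a restriction. Let $\mathrm{Rev}(\pi)$ be the expected revenue of $\pi$, and let $\mathrm{Rev}^*$ be its supremum over all policies. The *relative loss* of a policy is $1-\mathrm{Rev}(\pi)/\mathrm{Rev}^*$.

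We use the random time change representation of point processes (Kurtz 1980; Ethier and Kurtz 1986, Chapter 6) in the following form.

**Lemma 1.** *Take finitely many independent Poisson processes on $[0,\infty)$, called tapes, with rates $\gamma_j$, and an independent seed. Move a pointer along each tape at a bounded speed $\alpha_j(t)\ge0$ that is a measurable function of $t$, the seed and the points passed before $t$.*

*(a) Points of tape $j$ are passed with stochastic intensity $\gamma_j\alpha_j(t)$.*

*(b) At any bounded stopping time, the parts of the tapes ahead of the pointers are independent Poisson processes with the original rates. They are independent of the seed and of the history.*

### 2.2. Overview of Results

For each instance, take the infimum of the relative loss over $\Pi[s,M]$. Let $\mathrm{Loss}_\kappa(s,M)$ be the supremum of this quantity over all instances with parameter at most $\kappa$. Theorems 1–3 below give the following.

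**Corollary 1.** *There is an absolute constant $c>0$ such that, for all $\kappa\ge2$ and $s,M\ge1$,*
$$c\left(\frac1M+\min\Big\{1,\sqrt{\frac\kappa s}\Big\}\right)\ \le\ \mathrm{Loss}_\kappa(s,M)\ \le\ \frac{12\kappa}{M}+14\sqrt{\frac\kappa s}.$$

The second term on the left follows from Theorem 1 with parameter $\min\{\lfloor\kappa\rfloor,s+1\}$.

### 2.3. Lower Bounds

The first bound arises because a few price vectors cannot spread demand evenly over many resources.

**Theorem 1.** *Let $\kappa\ge2$ be an integer and let $s+1\ge\kappa$. There is a lost-sales instance with $L=H=1$ and $\rho=\kappa$ on which every $\pi\in\Pi[s,\infty]$ has relative loss at least $\frac17\sqrt{\kappa/(s+1)}$.*

**Proof of Theorem 1.** Let $K$ be a large multiple of $\kappa$ and let $T$ be an integer. For each $I\subset[K]$ of size $K/\kappa$, create a product with its own resource of inventory $T$. Under vector $k\in I$ it has price $1$ and demand rate $\kappa$. Under $k\notin I$ it has price $2$ and no demand.

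Using every vector for time $T/K$ gives each product Poisson demand with mean $T$. Hence $\mathrm{Rev}^*\ge m(T-\sqrt T)$.

Now take $\pi\in\Pi[s,\infty]$, and let $w_kT$ be the time it spends on vector $k$. On every path, at most $s+1$ of the $w_k$ are nonzero. Generate the sales of each pair $(I,k)$ with $k\in I$ from its own tape of rate $\kappa$. By Doob's inequality, the largest deviation of such a tape from its mean on $[0,T]$ has expectation at most $2\sqrt{\kappa T}$. Therefore
$$\frac{\mathrm{Rev}(\pi)}{mT}\le\max_w\ \mathbb E_I\min\Big\{1,\ \kappa\sum_{k\in I}w_k\Big\}+2K\sqrt{\kappa/T}.$$
Here $I$ is uniform, and $w$ ranges over probability vectors supported on $s+1$ coordinates.

The expectation is concave and symmetric in these coordinates, so equal weights maximize it. Its maximum is $\mathbb E\min\{1,\kappa X/(s+1)\}$, where $X$ is hypergeometric with mean $(s+1)/\kappa$. This equals
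$$1-\frac{\kappa}{2(s+1)}\,\mathbb E|X-\mathbb EX|.$$

As $K\to\infty$, $X$ converges to $\mathrm{Bin}(s+1,1/\kappa)$. The variance of this limit satisfies $\sigma^2\ge(s+1)/(2\kappa)\ge1/2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\sigma/\sqrt5$. The limiting relative loss is thus at least $\sqrt{\kappa/(s+1)}/(2\sqrt{10})$. Since $2\sqrt{10}<7$, it suffices to take $K$ large and then $T$ large. □

**Remark 1.** Suppose that products cannot be closed and that the first stock-out ends the season. If $K\ge\kappa(s+1)$ in this instance, any $s+1$ vectors all sell some common product. It runs out at about time $T/\kappa$. Using all $K$ vectors for slightly less than $T/K$ each still earns $(1-o(1))mT$. So under these rules the worst-case loss does not vanish as $s$ grows.

The second bound arises because the firm cannot react to a sale in time.

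**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Whenever $\min\{s,M\}$ is finite, there is a lost-sales instance with $K=L=\rho=1$ and $B_{\max}=2$ on which every $\pi\in\Pi[s,M]$ has relative loss at least $c/\min\{s,M\}$. This holds even if $\pi$ also observes unmet demand.*

**Proof of Theorem 2.** Let $T=1$ and take $m$ resources with two units each. Each resource has two products of its own, with prices $1$ and $100$. Requests for the products form independent Poisson processes of rate $1$.

Let $V(t,x)$ be the optimal value of one resource with $x$ units and time $t$ remaining. Put $b_x(t)=V(t,x)-V(t,x-1)$. For $x\ge1$, the Bellman equation is $\partial_tV(t,x)=\sum_{p\in\{1,100\}}(p-b_x(t))^+$. By Dynkin's formula, $\mathrm{Rev}^*-\mathrm{Rev}(\pi)$ is the expected time integral of
$$\sum_{p\in\{1,100\}}\Big[(p-b_x(t))^+-(p-b_x(t))\mathbf 1\{p\text{ is open}\}\Big],\tag{1}$$
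summed over the resources in stock. Every term is nonnegative.

Consider remaining times $t\in[0.03,0.05]$. Selling only at price $100$ shows that $b_1(t)\ge100(1-e^{-t})\ge2$. A seller with one unit can copy a seller with two units until the first sale. So $b_2(t)$ is at most $100$ times the probability of two or more requests, and $b_2(t)\le200t^2\le1/2$. In this window, (1) is therefore

- at least $1/2$ if the stock is two and some product is closed;
- at least $1$ if the stock is one and the cheap product is open.

Split the window into $N=2\min\{s,M\}$ cells of length $h=0.02/N$. Give each cell a *default schedule*, determined at its start. If $s\le M$, the default keeps the current offer. Otherwise it is the committed schedule of the current batch, extended arbitrarily. On every path, $\pi$ follows the default throughout at least $N/2$ cells.

Fix a cell and a resource that enters it with two units. We bound the expected integral of (1) under the default schedule. Let $O\subseteq[0,h]$ be the times at which the default opens both products.

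If $|O|\le h/2$, the expectation is at least $he^{-2h}/4$. Otherwise, at time $u\in O$ the stock is one with probability at least $2|O\cap[0,u]|e^{-2h}$. Integrating over $O$ gives $|O|^2e^{-2h}\ge h^2e^{-2h}/4$. In both cases the expectation is at least $h^2/5$.

Given the past, these default losses are bounded and independent across resources. As $m\to\infty$, at least a fraction $e^{-2}-o(1)$ of the resources enter the cell without any earlier request, with probability tending to one. By Chebyshev's inequality, every cell then has total default loss at least $mh^2/50$ with probability tending to one, uniformly in $\pi$. Hence
$$\mathrm{Rev}^*-\mathrm{Rev}(\pi)\ge(1-o(1))\,\frac N2\cdot\frac{mh^2}{50}.$$
Since $\mathrm{Rev}^*\le101m$, the claim follows. □

**Remark 2.** Time homogeneity cannot simply be dropped from the upper bounds below. Give each of $2s$ disjoint time intervals its own time-rescaled copy of this network. At least half the intervals contain no switch. The same argument, with one cell per interval, gives a constant relative loss.

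### 2.4. Upper Bounds

**Theorem 3.** *For every instance, every policy $\pi$ and all finite $s,M\ge1$, there is a policy $\pi'\in\Pi[s,M]$ with $\mathrm{Rev}(\pi')\ge(1-\eta)\mathrm{Rev}(\pi)$, where*
$$\eta=\min\left\{\frac{12\kappa}M+14\sqrt{\frac\kappa s},\ \ 5\sqrt{\frac{L\rho}M}+6\Big(\frac{L\rho}s\Big)^{1/3}\right\}.$$
*The times at which $\pi'$ may switch or start a batch are fixed in advance.*

The policy $\pi'$ simulates one run of $\pi$, which we call the *shadow*. The shadow has its own clock and its own copy of the inventories.

**Definition 1 (Replay policy).** Fix integers $M,q\ge1$ and $\varepsilon\in(0,1)$. Put $\Delta=T/M$, $h=\Delta/q$ and $\theta=(1-\varepsilon)^2$. Divide shadow time into $M$ stages of length $\Delta$, and each stage into $q$ slots of length $h$. Each product $j$ has a tape written on $[0,W_j]$, a reading pointer $a_j$ and a credit $c_j$. Initially $W_j=a_j=c_j=0$. For $\ell=1,\dots,M$:

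1. **Simulate.** Run the shadow through stage $\ell$. Let $o(t)$ be its offer, with its own out-of-stock products removed. Pointer $a_j$ moves at speed $\lambda_j(o(t))$, and each point it passes is a shadow sale of $j$. If $a_j$ reaches $W_j$, extend the tape as needed with simulated Poisson points of rate $1$.
2. **Sample.** In each slot $u$ of the stage, draw an independent uniform time $\tau_u$. Put $o_u=o(\tau_u)$ and $y_{ju}=\theta h\lambda_j(o_u)$. Let $Y_{j\ell}$ be the sum of $y_{ju}$ over the stage. *Suspend* product $j$ for this batch if $c_j\ge Y_{j\ell}$.
3. **Sell.** As batch $\ell$, post each $o_u$ for real time $\theta h$, with the suspended products closed.
4. **Record.** Go through the log of the batch. Advance $W_j$ at $1/(1-\varepsilon)$ times the actual sales intensity of $j$, and write a point at each real sale of $j$. Add independent Poisson points of rate $\varepsilon$ to the new segment, and call them *dummy points*.
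5. **Update credits.** Put $Z_{j\ell}=0$ if $j$ was suspended. Otherwise let $Z_{j\ell}$ be the integral over the batch of the actual intensity while $j$ is in stock, and of $\lambda_j(o_u)$ while it is not. Add $Z_{j\ell}-Y_{j\ell}$ to $c_j$.

After real time $\theta T$, keep the last offer. This policy has $M$ batches and at most $Mq-1$ switches.

The two factors $1-\varepsilon$ have different roles. One makes the queue of unread tape drain on average. The other turns some shadow sales into dummies, which leaves spare real inventory. The credits offset the extra demand caused by substitution.

The next lemma bounds the revenue earned close to a stock-out.

**Lemma 2.** *For each $i$, let $f_i:[B_i]\to[0,1]$ be nonincreasing with $\sum_wf_i(w)\le\beta B_i$. In any feasible sequence of sales, charge each sale of $j$ its price times $\sum_{i\in A_j}f_i(w_i)$, where $w_i$ is the stock of $i$ just before the sale. The total charge is at most $\beta L\min\{H,B_{\max}\}$ times the revenue.*

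**Proof of Lemma 2.** Since $f_i\le\beta B_i$, the bound with $B_{\max}$ is immediate. Suppose that $U_i$ units of resource $i$ are sold. These sales meet the $U_i$ smallest values of $f_i$, whose sum is at most $\beta U_i$. So the charge through resource $i$ is at most $\beta H$ times the revenue of the sales using $i$. Each sale is counted for at most $L$ resources. □

**Proof of Theorem 3.** We analyze Definition 1 and choose its parameters at the end.

*Step 1: The shadow has the law of $\pi$.* We construct the whole process from tapes drawn in advance. For each product, draw an independent Poisson tape of rate $1$, and label each point a dummy independently with probability $\varepsilon$. Regard $W_j$ as a pointer that exposes this tape. During simulation it is pushed forward by $a_j$. During selling it moves at $1/(1-\varepsilon)$ times the intensity prescribed by the real offer and real inventories. The non-dummy points that it passes during selling are the real sales.

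All speeds depend only on seeds and exposed points. By Lemma 1(a), applied to the dummy and non-dummy parts of each tape, real sales have the correct intensities. The other exposed points have the law with which the policy simulates them. So this construction has the same law as Definition 1.

The shadow, considered alone, moves the pointers $a_j$ along the same tapes. Its path depends only on the seed of $\pi$ and the positions of the points. By Lemma 1(a), it has the law of $\pi$. It is also independent of the labels and of the times $\tau_u$. In particular,
$$\mathrm{Rev}(\pi)=\mathbb E\int_0^T\sum_jp_j(o(t))\lambda_j(o(t))\,dt.\tag{2}$$

*Step 2: Real revenue.* Removing other products does not lower the demand for $j$. So $Y_{j\ell}\le Z_{j\ell}\le\theta\Delta\nu_j$ when $j$ is not suspended. In that case $c_j<Y_{j\ell}$, and the new credit lies in $[c_j,Z_{j\ell}]$. When $j$ is suspended, the new credit lies in $[0,c_j]$. Hence always
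$$0\le c_j\le\theta\Delta\nu_j.\tag{3}$$

Let $O_{ju}$ be the event that $j$ is out of real stock after the last slot of the batch containing $u$. We claim that
$$\mathrm{Rev}(\pi')\ge\sum_u\sum_j\mathbb E\big[p_j(o_u)\,y_{ju}\,(1-\mathbf 1_{O_{ju}})\big].\tag{4}$$
Under lost sales, credits stay at zero, and $j$ is suspended only when $Y_{j\ell}=0$. So (4) holds term by term. Under substitution, the integrated real intensity of $j$ is at least $\sum_\ell Z_{j\ell}-\sum_uy_{ju}\mathbf 1_{O_{ju}}$. By (3), $\sum_\ell Z_{j\ell}\ge\sum_uy_{ju}$. Product $j$ has a single price, so (4) follows.

*Step 3: Little tape is unread.* Let $x_{ju}$ be the advance of $a_j$ during shadow slot $u$. Define
$$X_{ju}=\frac{y_{ju}}{1-\varepsilon}-x_{ju},\qquad G_{j\ell}=\max_{0\le v\le(\ell-1)q}\ \sum_{u=v+1}^{(\ell-1)q}X_{ju},\qquad D_{j\ell}=3\Delta\nu_j+G_{j\ell}.$$
Let $W_j(\ell)$ be the written length after batch $\ell$. It satisfies
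$$W_j(\ell)\le\max\{W_j(\ell-1),\,a_j(\ell\Delta)\}+\frac{Z_{j\ell}}{1-\varepsilon}.$$
Unrolling this recursion gives, for some $b\in[\ell]$,
$$W_j(\ell)\le a_j(b\Delta)+\frac{1}{1-\varepsilon}\sum_{l=b}^{\ell}Z_{jl}.$$
We have $a_j(b\Delta)\le a_j((b-1)\Delta)+\Delta\nu_j$ and $Z_{j\ell}\le\theta\Delta\nu_j$. By (3), we also have $\sum_{l=b}^{\ell-1}(Z_{jl}-Y_{jl})\le\theta\Delta\nu_j$. Together these give
$$W_j(\ell)\le a_j((\ell-1)\Delta)+D_{j\ell}.\tag{5}$$

Condition on the shadow's path and seed. The variables $y_{ju}/((1-\varepsilon)h\nu_j)$ are independent over $u$ and lie in $[0,1]$. Their means are $(1-\varepsilon)x_{ju}/(h\nu_j)$. Since $(e^\varepsilon-1)(1-\varepsilon)\le\varepsilon$,
$$\mathbb E\exp\Big(\frac{\varepsilon X_{ju}}{h\nu_j}\Big)\le\exp\Big(\big[(e^\varepsilon-1)(1-\varepsilon)-\varepsilon\big]\frac{x_{ju}}{h\nu_j}\Big)\le1.$$
Apply the maximal inequality for nonnegative supermartingales, reading the slots backward. This gives $\Pr(G_{j\ell}\ge g)\le e^{-\varepsilon g/(h\nu_j)}$, so $G_{j\ell}$ has conditional $L^2$ norm at most $\sqrt2h\nu_j/\varepsilon$. By Minkowski's inequality, under the same conditioning,
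$$\Big\|\sum_{j\ni i}D_{j\ell}\Big\|_2\le\mu_i:=\beta B_i,\qquad\beta:=\rho\Big(\frac3M+\frac{\sqrt2}{\varepsilon Mq}\Big).\tag{6}$$

*Step 4: Premature stock-outs are rare.* Fix a shadow time $t$ in stage $\ell$. Let $\mathcal G_t$ be the shadow's seed and history up to $t$, without labels. For resource $i$, define three counts:

- $U_i$ is the number of shadow sales using $i$ up to time $t$;
- $F_i$ is the number of dummies among them;
- $N_i$ is the total number of points in $(a_j(t),a_j(t)+D_{j\ell}]$ on the tapes $j\ni i$.

Every real sale in the first $\ell q$ slots is a non-dummy point in $[0,W_j(\ell)]$. By (5), these sales use at most $U_i-F_i+N_i$ units of resource $i$. Let $w_i=B_i-U_i$ be the shadow's stock. The real resource can be exhausted by then only on the event
$$E_i(t)=\{N_i\ge w_i+F_i\}.$$

The lengths $D_{j\ell}$ are determined by $\mathcal G_t$ and the sampling times of earlier stages. Given these, Lemma 1(b) shows that $N_i$ is Poisson with mean $\sum_{j\ni i}D_{j\ell}$. Moreover, $F_i\sim\mathrm{Bin}(U_i,\varepsilon)$ is independent of $N_i$ given $\mathcal G_t$. By (6),
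$$\mathbb E[N_i\mid\mathcal G_t]\le\mu_i,\qquad\mathbb E[N_i^2\mid\mathcal G_t]\le\mu_i+\mu_i^2.$$

Suppose that $w_i\ge1$. Then $w_i+F_i$ stochastically dominates $1+\mathrm{Bin}(B_i-1,\varepsilon)$. The reciprocal of the latter has mean $(1-(1-\varepsilon)^{B_i})/(\varepsilon B_i)$. Markov's inequality gives
$$\Pr(E_i(t)\mid\mathcal G_t)\le\beta/\varepsilon.\tag{7}$$
The second moment gives another bound,
$$\Pr(E_i(t)\mid\mathcal G_t)\le f_i(w_i),\qquad f_i(w):=\min\{1,(\mu_i+\mu_i^2)/w^2\}.\tag{8}$$
If $\mu_i\le1$, then $\sum_{w\ge1}f_i(w)\le2\mu_i\sum_{w\ge1}w^{-2}$. If $\mu_i>1$, the sum is at most $\int_0^\infty\min\{1,2\mu_i^2/w^2\}\,dw=2\sqrt2\mu_i$. In both cases it is at most $4\beta B_i$.

*Step 5: Conclusion.* We have $O_{ju}\subseteq\bigcup_{i\in A_j}E_i(\tau_u)$. For fixed $t$ in slot $u$, neither $o(t)$ nor $E_i(t)$ involves $\tau_u$. Integrating out $\tau_u$ in (4) and using (2) gives $\mathrm{Rev}(\pi')\ge\theta(\mathrm{Rev}(\pi)-\Gamma)$, where
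$$\Gamma=\mathbb E\int_0^T\sum_jp_j(o(t))\lambda_j(o(t))\sum_{i\in A_j}\Pr(E_i(t)\mid\mathcal G_t)\,dt.$$

Only products in stock in the shadow contribute, so (7) and (8) apply. By (7), $\Gamma\le(L\beta/\varepsilon)\mathrm{Rev}(\pi)$. If we use (8) instead, the integral becomes the compensator of the total charge in Lemma 2 for the shadow's sales. Hence $\Gamma\le4\beta L\min\{H,B_{\max}\}\mathrm{Rev}(\pi)$.

Given budgets $s$ and $M$, run the policy with $M'=\min\{M,s+1\}$ stages and $q=\lfloor(s+1)/M'\rfloor$. Then $(s+1)/2\le M'q\le s+1$, so the policy lies in $\Pi[s,M]$ and $\beta\le\rho(3/M+6/(\varepsilon s))$. The fraction of $\mathrm{Rev}(\pi)$ that is lost is at most
$$2\varepsilon+\min\Big\{4\kappa,\frac{L\rho}{\varepsilon}\Big\}\Big(\frac3M+\frac6{\varepsilon s}\Big).$$
The first bound of the theorem follows with $\varepsilon=\sqrt{12\kappa/s}$. The second follows with $\varepsilon=\max\{\sqrt{L\rho/M},\,2(L\rho/s)^{1/3}\}$. If the chosen $\varepsilon$ is at least one, the corresponding bound is trivial. □

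## 3. Unknown Demand Distributions

### 3.1. Definition of Problems

We now consider lost sales with unknown rates. Products are partitioned into *categories*. Each category has $d$ candidate price vectors, and the firm chooses one for each category. An open product $j$ has price $p_{jk}$ and request rate $q_{jk}$, where $k\in[d]$ is the choice for its category. Different categories may share resources in any way.

With one category and $d=K$, this is the unstructured demand model of SXZ. With one product per category, it is the independent demand model, which has $K=d^n$ price vectors.

A learning policy knows everything except the rates. It is *sales-based* if it closes each product as soon as that product is out of stock. Under continuous monitoring, any policy that learns only from sales can be put in this form. The regret of $\phi$ is $R(\phi)=\mathrm{Rev}^*-\mathrm{Rev}(\phi)$, evaluated at the true rates.

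A firm with few switches cannot close products immediately. We assume that it observes requests for an open product even when it cannot serve them.

### 3.2. Upper Bounds

Without the rates, we can neither simulate demand nor measure tapes in units of intensity. We therefore keep one tape for each pair $(j,k)$, measured in units of time, and fill the queues at the start with real observations.

Fix a sales-based policy $\phi$ as the shadow. For a given category, let $a_k(t)$ be the time up to $t$ that the shadow spends on vector $k$. Let $a_{jk}(t)$ be the part of this time during which $j$ is open. Let $w_k(u)$ and $w_{jk}(u)$ be the corresponding real times in slots $1,\dots,u$ of Algorithm 1.

**Algorithm 1 (Blind replay).** Given $s\ge d$, put $N=s-d+1$ and $h=T/(N+d(d+1))$.

1. For $k=1,\dots,d$, post vector $k$ in every category for time $(d+1)h$, with all products open.
2. For $u=1,\dots,N$:
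   - Run the shadow from time $(u-1)h$ to time $uh$, reading its requests from the tapes.
   - In each category, choose a vector $k$ maximizing $a_k(uh)-w_k(u-1)$.
   - Open product $j$ of that category if and only if $a_{jk}(uh)>w_{jk}(u-1)$.
   - Post the resulting offer for time $h$. This is real slot $u$.

Whenever $j$ is open under vector $k$, its observed request stream is appended to tape $(j,k)$.

**Theorem 4.** *For every sales-based policy $\phi$ and every $s\ge d$, Algorithm 1 defines a learning policy $\phi_s$ with at most $s$ switches and $s+1$ batches. For all demand rates,*
$$R(\phi_s)\le R(\phi)+\frac{7d^2\kappa}{s}\,\mathrm{Rev}^*.$$

The algorithm needs no knowledge of $\kappa$.

**Proof of Theorem 4.** The algorithm posts $d+N=s+1$ offers, which gives both budgets. Draw the tapes in advance as independent Poisson processes with rates $q_{jk}$. By Lemma 1(a), a shadow run on these tapes has the law of $\phi$.

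*Step 1: The shadow reads only observed requests.* Fix a category and put
$$\delta_k(u)=a_k(uh)-w_k(u-1),\qquad e_k(u)=a_k(uh)-w_k(u).$$
The $\delta_k(u)$ sum to $h$, so the largest is positive. Also $\delta_k(u)\ge e_k(u-1)$. By induction, $e_k(u)\ge-h$ and $\delta_k(u)\ge-h$ for all $k$ and $u$. It follows that $\delta_k(u)\le dh$.

The rule for opening products gives, again by induction,
$$w_{jk}(u)\le a_{jk}(uh)+h.\tag{9}$$
Let $v<u$ be the last slot in which $k$ was chosen with $j$ closed, and let $v=0$ if there is none. Then $a_{jk}(vh)\le w_{jk}(v)$. In slots $v+1,\dots,u-1$, the times $w_{jk}$ and $w_k$ grow equally. The time $a_{jk}$ never grows faster than $a_k$. Hence
$$a_{jk}(uh)-w_{jk}(u-1)\le\delta_k(u)-e_k(v)\le(d+1)h.$$
Before real slot $u$, tape $(j,k)$ has been observed up to length $(d+1)h+w_{jk}(u-1)$. So the shadow never needs an unobserved part, and the algorithm can be implemented. By Lemma 1(a), its real requests have the correct law.

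*Step 2: Most shadow sales were served.* Consider a shadow sale of $j$ at a time $t\in((u-1)h,uh]$, where $u\le N$. It corresponds to a real request at the same price, made before real slot $u$. By (9), every tape had then been observed at most $(d+2)h$ beyond the shadow's pointer at time $t$.

Let $N_i$ count the points within distance $(d+2)h$ ahead of these pointers, on the tapes of products using $i$. By Lemma 1(b), given the shadow's history through this sale, $N_i$ is Poisson with a fixed mean of at most $\beta B_i$, where
$$\beta=d(d+2)\rho h/T.$$

If the real request was not served, then for some $i\in A_j$ at least $B_i$ other requests using $i$ preceded it. Every point behind the shadow's pointers is a shadow sale, because $\phi$ is sales-based. So $N_i$ must be at least the shadow's stock of $i$ just before the sale.

Apply Lemma 2 with $f_i(w)=\Pr(N_i\ge w)$, whose sum is at most $\beta B_i$. The expected value of the unserved shadow sales up to time $Nh$ is at most
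$$d(d+2)\,\kappa\,(h/T)\,\mathrm{Rev}(\phi).\tag{10}$$

*Step 3: The end of the shadow's season.* Let $\bar r$ be the largest revenue rate of any offer. The shadow's expected revenue after time $Nh$ is at most $d(d+1)h\bar r$.

Suppose that an offer attaining $\bar r$ is posted from the start. By Markov's inequality, a given resource is exhausted at time $t$ with probability at most $\rho t/T$. Therefore
$$\mathrm{Rev}^*\ge\bar r\int_0^{T/(L\rho)}\Big(1-\frac{L\rho t}T\Big)dt=\frac{\bar rT}{2L\rho}.$$
So the shadow's expected revenue after $Nh$ is at most $2d(d+1)\kappa(h/T)\mathrm{Rev}^*$.

Add this to (10). The theorem follows from $\mathrm{Rev}(\phi)\le\mathrm{Rev}^*$, $h/T\le1/s$ and $3d^2+4d\le7d^2$. □

### 3.3. Lower Bounds

**Proposition 1.** *(a) The order $1/s$ in Theorem 4 is optimal, already for $d=1$ and $\kappa=2$. (b) No bound that vanishes as $s\to\infty$ can be independent of $d$.*

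**Proof of Proposition 1.** For (a), take the instance of Theorem 2 with $M=\infty$, and let $\phi$ be its optimal policy. Then $R(\phi)=0$, while every policy with $s$ switches has regret at least $(c/s)\mathrm{Rev}^*$.

For (b), take one product with inventory $T$ and $d$ prices. One hidden price has demand rate $1$, and the others have no demand. Thus $\kappa=1$. A learner that tries each price for time $\sqrt T$ and then keeps the one that sold has relative loss $o(1)$ as $T\to\infty$.

A policy with $s$ switches sees nothing until it posts the hidden price. So for some hidden price, it ever posts that price with probability at most $(s+1)/d$. Its relative loss is then at least $1-(s+1)/d-o(1)$. □

### 3.4. Implications

**Choosing a switching budget.** In SXZ, the number of resources sets the budget needed to attain the fluid optimum exactly. In our model, the worst-case budget needed for a small relative loss $\eta$ is $\Theta(\kappa/\eta^2)$, whatever the size of the network. Both conversions use the original policy only through one simulated run. Any existing heuristic, and any guarantee it has, therefore transfers to a firm with few switches at the stated cost. The conversions do not make the optimal policy easier to compute.

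**Switches against adaptivity.** Fix $\kappa\ge2$. By Corollary 1, a firm with $s$ switches needs $\Theta(\sqrt s)$ batches to match the worst-case order of loss under continuous monitoring. A firm with $M$ batches needs $\Theta(M^2)$ switches to match the order under free switching.

The exchange rate is different for lost sales with bounded $d$. When rates are known, unmet requests can be simulated, so Theorem 4 applies without observing them. Together with Theorem 2, it gives a worst-case loss of $\Theta(1/\min\{s,M\})$. In this setting the two budgets are interchangeable, which is a precise form of the equivalence that SXZ proposed.

**What remains open.** We have not shown that the exponents in the second bound of Theorem 3 are optimal when both $H$ and $B_{\max}$ are unbounded. The factor $\kappa$ in the term $\kappa/M$ and the factor $d^2$ in Theorem 4 may be improvable. We also do not know whether Theorem 4 holds when unmet demand is unobserved.
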